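# High-Confidence Stationarity of Muon and Adam: A Short Proof of the Heavy-Tailed Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Under heavy-tailed noise, momentum Muon reaches stationarity at a cost logarithmic in the inverse failure probability $1/\delta$, while Adam with a fixed second-moment parameter pays a power of $1/\delta$. This separation is due to Anonymous (2026). We give short, self-contained proofs of both halves, using no tail bound other than Markov's inequality. For Muon, a smoothed norm of the momentum error satisfies a one-step drift inequality. This proves the exact-polar and Newton–Schulz guarantees together, with the absolute constant $90$ for every moment order $p\in(1,2]$. For Adam, a division into three regimes gives the lower bound $c\min\{1,T^{-(p-1)/(2p)}\delta^{-q}\}$ for every $q<1/(2p)$, uniformly over first-moment parameters and constant learning rates. Both results imply the original theorems at full strength.

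## 1 Introduction

Muon (Jordan et al., 2024) normalizes the singular values of a momentum matrix, and Adam (Kingma & Ba, 2014) normalizes each coordinate by a running second moment. The difference matters when the gradient noise has only a finite $p$-th moment. Put

$$a=\frac{p-1}{3p-2},\qquad b=\frac{p-1}{2p}\le a .$$

Anonymous (2026) proves that tuned Muon has average gradient norm $\mathcal O(T^{-a}\log(e/\delta))$ with probability at least $1-\delta$. The same work shows that, on suitable instances, Adam's average is at least $c\min\{1,T^{-a}\delta^{-q}\}$ with probability greater than $\delta$, for $q<a/(2p)$.

Both original proofs are long. The upper bound divides time into blocks, bounds the largest noise sum in each block by symmetrization and a maximal inequality, and propagates these bounds between blocks. The lower bound assembles seven constructions, whose analysis uses the Berry–Esseen, Pinsker, Ville and bounded-differences inequalities.

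The blocks can be avoided by measuring the momentum error $E$ through

$$V=\sqrt{\|E\|_{\mathrm F}^2+\lambda^2},$$

where $\lambda$ is the noise level that remains after averaging. This function is smooth, so centered noise cancels to first order. It also grows only linearly, so a $p$-th moment controls the remainder. As a result $V$ contracts in conditional mean at every step, up to a small additive term.

For Adam, we fix the target gradient size $s$ first and classify the parameters relative to it. The normalization bias is then needed only when $s^{1-\beta_1}$ is small, where a first-moment estimate detects it. In the other cases, exact gradients or a single shock suffice.

**Contributions.**

1. We derive the Muon theorems (Anonymous, 2026, Theorems 1 and 2) from two elementary lemmas, in place of eleven. The constant no longer depends on $p$, and the restriction $\beta\le1-1/T$ is removed.
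2. We derive the Adam theorem (Anonymous, 2026, Theorem 3) from four scalar lemmas, in place of nine. The confidence exponent improves for every $p$, and the time exponent improves for $p<2$.

## 2 Problem Setup

The objective $f:\mathbb R^{m\times n}\to\mathbb R$ is differentiable, and $r=\min\{m,n\}$. We use the trace inner product and the inequalities

$$|\langle Y,Z\rangle|\le\|Y\|_*\|Z\|_{\rm op},\qquad \|Z\|_{\rm F}\le\|Z\|_*\le\sqrt r\,\|Z\|_{\rm F},\qquad \|Z\|_{\rm F}\le\sqrt r\,\|Z\|_{\rm op}.$$

The initial point $X_1$, horizon $T$, batch size $B$ and algorithm parameters are deterministic. The iterate $X_t$ is measurable with respect to the history $\mathscr F_{t-1}$. The oracle returns $\mathscr F_t$-measurable matrices $G_{t,1},\dots,G_{t,B}$ that are independent given $\mathscr F_{t-1}$. Their average is $M_t$.

### 2.1 Muon and Adam

Given $\eta>0$, $\beta\in[0,1)$ and $U_0=0$, Muon iterates

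$$U_t=\beta U_{t-1}+(1-\beta)M_t,\qquad N_t=(1-\beta)M_t+\beta U_t,\qquad X_{t+1}=X_t-\eta P_t .$$

In exact mode, $P_t$ is obtained from $N_t$ by setting its nonzero singular values to one. In NS5 mode, $P_t$ is the five-step Newton–Schulz approximation of that matrix.

Given $\gamma,\epsilon>0$, $\beta_1\in[0,1)$, $\beta_2\in(0,1)$, $m_0=0$ and $v_0=\nu\mathbf 1$ with $\nu\ge0$, Adam iterates coordinatewise

$$m_t=\beta_1m_{t-1}+(1-\beta_1)M_t,\quad v_t=\beta_2v_{t-1}+(1-\beta_2)M_t\odot M_t,\quad X_{t+1}=X_t-\frac{\gamma m_t}{\sqrt{v_t}+\epsilon}.$$

### 2.2 Technical Assumptions

The assumptions are those of Anonymous (2026).

**Assumption 1** (Lower bound). *We have $f\ge f_\star>-\infty$. Write $\Delta_1=f(X_1)-f_\star$.*

**Assumption 2** (Smoothness). *The gradient is $L$-Lipschitz in the Frobenius norm, with $L>0$.*

**Assumption 3** (Conditional $p$-moment noise). *For some $p\in(1,2]$ and $\sigma_0,\sigma_1\ge0$, every sample satisfies $\mathbb E[G_{t,j}\mid\mathscr F_{t-1}]=\nabla f(X_t)$ and*

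$$\mathbb E\big[\|G_{t,j}-\nabla f(X_t)\|_{\rm F}^p\mid\mathscr F_{t-1}\big]\le\sigma_0^p+\sigma_1^p\|\nabla f(X_t)\|_{\rm F}^p .$$

**Assumption 4** (Muon direction). *There are deterministic $K\in[1,2)$ and $\tau\ge0$ such that each $P_t$ is $\mathscr F_t$-measurable and, almost surely, $\|P_t\|_{\rm op}\le K$ and either $\|N_t\|_*\le\tau$ or $\langle N_t,P_t\rangle\ge(2-K)\|N_t\|_*$.*

By the singular value decomposition, exact mode always satisfies Assumption 4 with $K=1$ and $\tau=0$.

### 2.3 Stationarity and comparison protocol

Both methods are scored by the average gradient norm over $X_1,\dots,X_T$. A *normalized instance* is an objective on $\mathbb R^{1\times2}$, an initial point and an oracle that satisfy Assumptions 1–3 with

$$L=1,\qquad f_\star=\inf f=0,\qquad \Delta_1=1,\qquad(\sigma_0,\sigma_1)=(1,0).$$

A hard instance may depend on $T,\delta,\beta_1,\gamma$. It is fixed before sampling, and its oracle is defined at every query point.

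## 3 Main Results

### 3.1 High-probability guarantee for Muon

**Theorem 1** (Exact and NS5 momentum Muon). *Suppose Assumptions 1–4 hold. Let $T\ge1$, $\eta>0$ and $\beta\in[0,1)$. Put $\theta=((1-\beta)/B)^{(p-1)/p}$, and suppose $90\,\sigma_1\sqrt r\,\theta\le(2-K)/2$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\frac1T\sum_{t=1}^T\|\nabla f(X_t)\|_*\le\frac{90}{2-K}\left[\frac{\Delta_1}{\eta T}+\sigma_0\sqrt r\,\theta+\frac{\sqrt{2Lr\Delta_1}+LrK\eta T}{(1-\beta)T}\log\frac e\delta+\tau\right].$$

This is Theorem 2 of Anonymous (2026) with $C_p=90$, and the case $K=1$, $\tau=0$ is Theorem 1 of that paper. The original proof gives $C_p=2^{14}e^6p/(p-1)$.

**Corollary 1** (Fixed-batch rate). *Under the hypotheses of Theorem 1 with $\beta=1-T^{-p/(3p-2)}$ and $\eta=(1-\beta)^{(2p-1)/p}$, the bound equals*

$$\frac{90}{2-K}\left(T^{-a}\Big[\Delta_1+\sigma_0\sqrt r\,B^{-\frac{p-1}p}+\big(\sqrt{2Lr\Delta_1}\,T^{-a}+LrK\big)\log\frac e\delta\Big]+\tau\right).$$

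### 3.2 Adam's confidence lower bound

**Theorem 2** (Uniform Adam lower bound). *Fix $p\in(1,2]$, $B\ge1$, $\beta_2\in(0,1)$, $\epsilon>0$, $\nu\ge0$ and $0<q<1/(2p)$. There is $c>0$, depending only on these quantities, such that for all $T\ge1$, $\beta_1\in[0,1)$, $\gamma>0$ and $0<\delta\le1/8$, Adam satisfies on some normalized instance*

$$\mathbb P\left\{\frac1T\sum_{t=1}^T\|\nabla f(X_t)\|_{\rm F}\ge c\min\{1,T^{-b}\delta^{-q}\}\right\}>\delta .$$

Since $b\le a<1$, this implies Theorem 3 of Anonymous (2026), which has $T^{-a}$ in place of $T^{-b}$ and requires $q<a/(2p)$.

**Comparison with Muon.** On every normalized instance, Corollary 1 bounds the score of exact Muon by $400\,T^{-a}\log(e/\delta)$. For $T^{-b/q}\le\delta\le1/8$, the ratio of the Adam and Muon thresholds is therefore a constant multiple of $T^{a-b}\delta^{-q}/\log(e/\delta)$. When $p<2$, it grows with $T$ even at fixed confidence.

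## 4 Proof Sketch

Complete proofs are in Appendices A and B.

### 4.1 Muon upper bound

**Step 1 (Drift).** Let $h=1-\beta$, and let $V_t$ be the smoothed norm of $U_{t-1}-\nabla f(X_t)$ at the current noise level $\lambda_t$. A first-order expansion gives

$$\mathbb E[V_{t+1}\mid\mathscr F_{t-1}]\le(1-h)V_t+3h\lambda_t+2d,$$

where $d$ bounds the one-step change of the gradient. This inequality accounts for batching, momentum averaging and gradient-dependent noise at once.

**Step 2 (Confidence).** Let $H$ be a deterministic bound on the gradient norms. The relative drift of $H+V_t$ has a negative term of size at least $h\min\{V_t,H\}/(2H)$. Markov's inequality then bounds $\sum_t\min\{V_t,H\}$, with confidence cost of order $(H/h)\log(e/\delta)$.

**Step 3 (Descent).** Updates are bounded, so only this truncated sum enters the descent inequality.

### 4.2 Adam lower bound

Let $h=1-\beta_1$, and let $s$ be the target gradient size. The first applicable row determines the instance.

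| Regime | Noise | Reason the gradient stays of order $s$ |
|---|---|---|
| $\min\{\gamma,h\}s^2T$ is small | None | Prescribed gradients use at most one unit of objective gap. |
| $s^h$ is small | Recurring impulses | Adam suppresses the impulses that carry the correct sign. |
| Otherwise | One rare shock | Momentum carries the iterate over a hill onto a long slope. |

In the last row $h\log(1/s)$ is bounded. This ensures that enough of the shock remains in the first moment after the second moment has forgotten it.

## 5 Related Work

**The original separation.** The closest work is Anonymous (2026), which contains the only earlier proofs of these theorems that we know. From it we keep the truncation of the momentum error at a deterministic radius and the support inequality for inexact directions. Its logarithmic potential and block supermartingale are the precursors of Lemma A.2. The mechanisms of our lower bound also appear there: slow travel, oscillating gradients, tent-shaped interpolation, asymmetric noise and an uphill shock. So does the denominator comparison in Lemma B.2. Our contributions are the one-step drift argument, the division into regimes, and the shorter constructions. No result of that paper is assumed.

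**Normalized methods and drift conditions.** The reduction of normalized descent to momentum tracking follows Cutkosky & Mehta (2020). Heavy-tailed bounds in expectation include Liu & Zhou (2025), the one-step potential analysis of He et al. (2025), and the Muon results of Choudhury et al. (2026) and Hübler et al. (2026). Corollary 1 uses the schedule of Choudhury et al. High-probability bounds are given by Cutkosky & Mehta (2021) with clipping, and by Hübler et al. (2025) for minibatch normalization without momentum. The smoothed norm is the familiar pseudo-Huber function, and Lemma A.1 is a variant of the inequality of von Bahr & Esseen (1965). Lemma A.2 uses the standard supermartingale associated with a Donsker–Varadhan drift condition (Kontoyiannis & Meyn, 2005).

**Hard instances.** Rare gradients of the correct sign underlie the counterexamples of Reddi et al. (2018). Toint (2023) defeats Adam by interpolating prescribed gradients, and the area formula in Lemma B.1 is the extremal scalar case of smooth interpolation (Taylor et al., 2017). Fatkhullin et al. (2025) send SGD over a one-dimensional barrier onto a constant slope, which is the geometry of Lemma B.4. Jin et al. (2026a; 2026b) prove lower bounds for Adam with $\beta_2=1-1/T$. Kim & Fan (2026) obtain the time exponent $b$ for expected $\ell_1$-stationarity, in a dimension that grows with $T$.

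## 6 Conclusion

Muon's logarithmic confidence dependence follows from bounded updates and a one-step drift inequality. Adam's polynomial dependence follows from scalar examples in three parameter regimes. The shorter arguments also give an absolute constant in the upper bound and stronger exponents in the lower bound. We do not claim that these exponents are optimal.

## A Proof of the Muon Guarantee

In this appendix, an unmarked norm is the Frobenius norm.

### A.1 Smoothing and logarithmic confidence

**Lemma A.1** (Smoothed norm). *Let $\lambda>0$ and $\psi(x)=\sqrt{\|x\|^2+\lambda^2}$. For a fixed matrix $x$ and independent centered random matrices $Y_1,\dots,Y_B$,*

$$\mathbb E\,\psi\Big(x+\sum_jY_j\Big)\le\psi(x)+2\lambda^{1-p}\sum_j\mathbb E\|Y_j\|^p .$$

*Proof.* The function $\psi$ is $1$-Lipschitz, and its Hessian is at most $I/\lambda$. Hence

$$\psi(x+y)-\psi(x)-\langle\nabla\psi(x),y\rangle\le\min\Big\{2\|y\|,\frac{\|y\|^2}{2\lambda}\Big\}\le2\lambda^{1-p}\|y\|^p .$$

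Add the $Y_j$ one at a time. Each linear term has mean zero. □

**Lemma A.2** (From drift to confidence). *Fix $H>0$ and $h\in(0,1]$. Let $V_t,u_t\ge0$ be $\mathscr F_{t-1}$-measurable, with $\mathbb E[V_{t+1}\mid\mathscr F_{t-1}]\le(1-h)V_t+u_t$ for $t\le T$. With probability at least $1-\delta$,*

$$\frac h2\sum_{t=1}^T\min\{V_t,H\}\le\sum_{t=1}^Tu_t+H\log\frac{H+V_1}{\delta\,(H+V_{T+1})}.$$

*Proof.* Put $z_t=\big(\frac h2\min\{V_t,H\}-u_t\big)/H$. Since $V_t/(H+V_t)\ge\min\{V_t,H\}/(2H)$,

$$\mathbb E\left[\frac{H+V_{t+1}}{H+V_t}\,\middle|\,\mathscr F_{t-1}\right]\le1-\frac{hV_t}{H+V_t}+\frac{u_t}H\le1-z_t\le e^{-z_t}.$$

By the tower property, $\frac{H+V_{T+1}}{H+V_1}\exp\big(\sum_{t\le T}z_t\big)$ has mean at most one. Apply Markov's inequality and take logarithms. □

### A.2 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Write

$$h=1-\beta,\qquad g_t=\nabla f(X_t),\qquad d=L\sqrt rK\eta,\qquad H=\sqrt{2L\Delta_1}+dT .$$

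Smoothness gives $\|g_{t+1}-g_t\|\le d$. It also gives $f_\star\le f(X_1-g_1/L)\le f(X_1)-\|g_1\|^2/(2L)$. Thus $\|g_t\|\le\|g_1\|+dT\le H$ for $t\le T+1$.

**Step 1 (Drift).** Define the $\mathscr F_{t-1}$-measurable quantities

$$E_t=U_{t-1}-g_t,\qquad\lambda_t=\theta(\sigma_0+\sigma_1\|g_t\|),\qquad V_t=\sqrt{\|E_t\|^2+\lambda_t^2}.$$

Then $U_t-g_t=\beta E_t+\sum_jY_j$, where $Y_j=\frac hB(G_{t,j}-g_t)$. Assumption 3 gives $\mathbb E[\|Y_j\|^p\mid\mathscr F_{t-1}]\le\frac hB\lambda_t^p$. Apply Lemma A.1 conditionally with $\lambda=\lambda_t$, and then use convexity of $\psi$:

$$\mathbb E[\psi(U_t-g_t)\mid\mathscr F_{t-1}]\le\psi(\beta E_t)+2h\lambda_t\le\beta V_t+3h\lambda_t .$$

This also holds when $\lambda_t=0$, because the $Y_j$ then vanish.

The noise condition implies $\theta\sigma_1\le1$, so $|\lambda_{t+1}-\lambda_t|\le d$. The triangle inequality now gives $V_{t+1}\le\psi(U_t-g_t)+2d$. Therefore

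$$\mathbb E[V_{t+1}\mid\mathscr F_{t-1}]\le(1-h)V_t+3h\lambda_t+2d. \tag{A.1}$$

**Step 2 (Confidence).** Put $Q=(H/h)\log(e/\delta)$, so that $dT\le H\le Q$. We have

$$V_1\le\|g_1\|+\lambda_1\le\|g_1\|+dT+\lambda_{T+1}\le H+V_{T+1}.$$

The logarithm in Lemma A.2 is thus at most $\log(2/\delta)$. By (A.1), with probability at least $1-\delta$,

$$\sum_{t=1}^T\min\{V_t,H\}\le6\sum_{t=1}^T\lambda_t+6Q .$$

The recursion gives $N_t-g_t=(1+\beta)(U_t-g_t)-\beta E_t$, so $\|N_t-g_t\|\le2V_{t+1}+V_t+2d$. On the same event,

$$\sum_{t=1}^T\min\{\|N_t-g_t\|,H\}\le3\sum_{t=1}^T\min\{V_t,H\}+2H+2dT\le18\sum_{t=1}^T\lambda_t+22Q. \tag{A.2}$$

**Step 3 (Descent).** Since $\langle N_t,P_t\rangle\ge-K\|N_t\|_*$, either branch of Assumption 4 implies $\langle N_t,P_t\rangle\ge(2-K)\|N_t\|_*-2\tau$. The map $Z\mapsto(2-K)\|Z\|_*-\langle Z,P_t\rangle$ is $2$-Lipschitz in the nuclear norm. It vanishes at $0$ and is at most $2\tau$ at $N_t$. Comparing $g_t$ with these two points gives

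$$(2-K)\|g_t\|_*\le\langle g_t,P_t\rangle+2\sqrt r\min\{\|N_t-g_t\|,H\}+2\tau. \tag{A.3}$$

Summing the smoothness inequality $f(X_{t+1})\le f(X_t)-\eta\langle g_t,P_t\rangle+LrK^2\eta^2/2$ and using $K<2$ gives

$$\sum_{t=1}^T\langle g_t,P_t\rangle\le\frac{\Delta_1}\eta+\sqrt r\,dT\le\frac{\Delta_1}\eta+\sqrt r\,Q .$$

Combine this with (A.2) and (A.3):

$$(2-K)\sum_{t=1}^T\|g_t\|_*\le\frac{\Delta_1}\eta+36\sqrt r\,\theta\Big(\sigma_0T+\sigma_1\sum_{t=1}^T\|g_t\|_*\Big)+45\sqrt r\,Q+2\tau T .$$

By the noise condition, the $\sigma_1$ term is at most half of the left side. Absorb it and divide by $(2-K)T/2$. The theorem follows because $\sqrt r\,H=\sqrt{2Lr\Delta_1}+LrK\eta T$. □

*Proof of Corollary 1.* The parameters satisfy $1/(\eta T)=\eta/h=h^{(p-1)/p}=T^{-a}$ and $1/(hT)=T^{-2a}$. □

## B Proof of Adam's Uniform Lower Bound

Notation is local to this appendix. Constants, including those in $\mathcal O(\cdot)$, depend only on $p,B,\beta_2,\epsilon,\nu,q$. "Small $s$" means that $s>0$ is below such a constant.

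A *scalar instance* consists of a function $F:\mathbb R\to\mathbb R$ and a martingale difference sequence $(\xi_t)$ such that

$$F'\text{ is 1-Lipschitz},\qquad F(0)-\inf F\le1,\qquad\mathbb E[|\xi_t|^p\mid\xi_1,\dots,\xi_{t-1}]\le B^{-p}.$$

It yields a normalized instance as follows. Take $f(x,y)=F(x)-\inf F+y^2/2$, and start at a point $(0,y_1)$ where $f=1$. Add $(B\xi_t,0)$ to the first gradient in batch $t$ and leave the others exact. Assumption 3 permits batch members with different laws, as does the original construction (Anonymous, 2026, Lemma C.3).

Put $h=1-\beta_1$, $\rho=\sqrt{\beta_2}$ and $\bar D=\epsilon+\sqrt{\nu+2}$. The first coordinate of Adam starts from $x_1=m_0=0$, $v_0=\nu$, and obeys

$$g_t=F'(x_t)+\xi_t,\qquad m_t=\beta_1m_{t-1}+hg_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,$$

$$x_{t+1}=x_t-\gamma m_t/D_t,\qquad D_t=\epsilon+\sqrt{v_t}.$$

It suffices to bound $S=T^{-1}\sum_{t\le T}|F'(x_t)|$ from below.

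### B.1 Deterministic objectives

**Lemma B.1** (Interpolation). *Feed numbers $g_1,\dots,g_T\in[-1,1]$ into the recursion, and put $d_t=x_t-x_{t+1}$. Suppose that, for every $t<T$,*

$$d_t>0,\qquad|g_{t+1}-g_t|\le\frac{d_t}4,\qquad\sum_{i\le t}\Big(g_id_i-\frac{d_i^2}{10}\Big)\le\frac12 .$$

*Then there is a noiseless scalar instance on which Adam observes exactly $g_1,\dots,g_T$.*

*Proof.* On $[x_{t+1},x_t]$, use the V-shaped interpolant

$$F'(x)=\max\{g_t-(x_t-x),\ g_{t+1}-(x-x_{t+1})\}.$$

Continue $F'$ with slope $1$ outside $[x_T,x_1]$. Then $F'$ is $1$-Lipschitz and $F'(x_t)=g_t$. With $e_t=g_{t+1}-g_t$, integration gives

$$F(x_t)-F(x_{t+1})=g_td_t+\frac{e_td_t}2-\frac{d_t^2-e_t^2}4\le g_td_t-\frac{d_t^2}{10}.$$

Thus $F(x_t)\ge F(0)-1/2$ for all $t\le T$.

Each closed piece on which $F''=1$ contains some $x_t$, so on that piece $F\ge F(x_t)-g_t^2/2\ge F(0)-1$. The other pieces are concave and inherit this bound from their endpoints. □

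**Lemma B.2** (Small steps or long memory). *There is $\kappa>0$ such that, for small $s$, if $\min\{\gamma,h\}s^2T\le\kappa$, then some noiseless scalar instance has $S\ge s/16$.*

*Proof.* The constant sequence $g_t=s$ has $\gamma hs/\bar D\le d_t\le\gamma s/\epsilon$. It satisfies Lemma B.1 if $\gamma s^2T\le\epsilon/2$ or $\gamma h\ge10\bar D$. Assume that neither holds. Taking $\kappa\le\epsilon/2$, we then have $hs^2T\le\kappa$ and $h/\gamma\le2\kappa/\epsilon$.

We will choose a constant $\Lambda\ge40\bar D$ first and $\kappa$ afterwards. Let $n$ be the least positive multiple of $4$ with $\gamma hn^2\ge\Lambda$. Minimality and $\gamma h<10\bar D$ give $\gamma hn^2\le4\Lambda$. Hence $(hn)^2\le8\Lambda\kappa/\epsilon$, and we may assume $hn\le1/5$.

**The sequence.** Put

$$\omega=\frac{2\pi}n,\qquad\mu=s(1-\beta_1^n),\qquad A=\frac{h(s-\mu)}{\sin\omega}.$$

Then $shn/2\le\mu\le shn\le s/5$. Since $\sin\omega\ge4/n$, also $0<A\le\mu/2$. Prescribe the momentum, and recover the gradients from it:

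$$m_t=\begin{cases}s(1-\beta_1^t),&t\le n,\\ \mu+A\sin\omega t,&t\ge n,\end{cases}\qquad g_t=m_{t-1}+\frac{m_t-m_{t-1}}h .$$

This gives $g_t=s$ for $t\le n+1$. For $t>n$,

$$g_t=m_{t-1}+(s-\mu)\big(\cos\omega t+\tan\tfrac\omega2\,\sin\omega t\big)=s\cos\omega t+\mathcal O(\mu+s/n). \tag{B.1}$$

In particular, $|g_t|\le2s\le1$ and $|g_{t+1}-g_t|=\mathcal O(s/n)$ for all $t$. Until $\Lambda$ is fixed, the implied constants do not depend on it. Since $\Lambda s/(2n)\le\gamma\mu\le4\Lambda s/n$,

$$0<d_t\le\frac{6\Lambda s}{\epsilon n}\quad(t\ge1),\qquad d_t\ge\frac{\Lambda s}{4\bar Dn}\quad(t\ge n). \tag{B.2}$$

**The objective gap.** The number $v_t$ is a weighted mean of $\nu,g_1^2,\dots,g_t^2$. The triangle inequality in the corresponding weighted Euclidean norm gives

$$\big|\sqrt{v_t}-|g_t|\big|\le\Big(\beta_2^t(\sqrt\nu-|g_t|)^2+(1-\beta_2)\sum_{j=0}^{t-1}\beta_2^j(g_{t-j}-g_t)^2\Big)^{1/2}=\mathcal O(\rho^t+s/n).$$

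The function $\phi(z)=z/(\epsilon+|z|)$ is odd and $1/\epsilon$-Lipschitz. Using (B.1) and $\gamma m_t\le\bar Dd_t$, we obtain for $t>n$

$$g_td_t=\gamma m_t\frac{g_t}{D_t}=\gamma m_t\,\phi(s\cos\omega t)+\mathcal O\big(d_t(\mu+s\rho^t)\big)+\mathcal O(d_ts/n).$$

By (B.2), we can fix $\Lambda$ so large that the last term is at most $d_t^2/10$ and $|g_{t+1}-g_t|\le d_t/4$ for all $t$. Now $d_t$ and $\gamma m_t$ are $\mathcal O(s/n)$, and

$$g_td_t-\frac{d_t^2}{10}\le\gamma(\mu+A\sin\omega t)\,\phi(s\cos\omega t)+\mathcal O(hs^2+s^2\rho^t)\qquad(t>n).$$

The main term sums to zero over each period. Its $\mu$ part changes sign under $t\mapsto t+n/2$, and its $A$ part changes sign under $t\mapsto-t$, modulo $n$. The first $n$ steps and a final incomplete period contribute at most $2n$ terms of size $\mathcal O(s^2/n)$. Every partial sum in Lemma B.1 is therefore at most $C(s^2+hs^2T)\le C(s^2+\kappa)$. This is at most $1/2$ for small $s$ and $\kappa$, so that lemma applies.

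**The score.** If $T\le n$, then $S=s$. Otherwise, the complete blocks $\{jn+1,\dots,jn+n\}$ cover at least half of the horizon. On the first block $g_t=s$. Over the first quarter of any later block, $g_t\ge(m_t-m_{t-1})/h$ telescopes to

$$\sum g_t\ge\frac Ah\ge\frac{4s}5\cdot\frac n{2\pi}\ge\frac{sn}8 .$$

Hence $S\ge s/16$. □

### B.2 Stochastic constructions

**Lemma B.3** (Suppressed impulses). *There is $\kappa_1\in(0,1)$ such that, for small $s$, if $s^h\le\kappa_1$ and $hT\ge6$, then some scalar instance has $\mathbb P\{S\ge s/8\}\ge1/7$.*

*Proof.* Let $A=s^{-1/2}$, and let $\chi_t$ be independent Bernoulli variables with mean $2s/A$. Take

$$F'(x)=\min\{s,\max\{0,x+s\}\},\qquad\xi_t=A\chi_t-2s .$$

The gap is $s^2/2$. The noise is centered with variance at most $2\sqrt s\le B^{-2}$, so this is a scalar instance.

Fix an integer $n\ge2/h$. Since $g_t\le-s+A\chi_t$, expanding the momentum gives $x_{n+1}\ge\gamma(Y-Z)$, where

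$$Y=s\sum_{t=1}^n\frac{1-\beta_1^t}{D_t},\qquad Z=A\sum_{i=1}^n\chi_i\sum_{j=0}^{n-i}\frac{h\beta_1^j}{D_{i+j}} .$$

We first bound $Y$. Since $\mathbb Eg_t^2\le s^2+2\sqrt s\le1$, we have $\mathbb ED_t\le\bar D$. With probability at least $3/4$, therefore, $\sum_{t\le n}D_t\le4\bar Dn$. For $t>n/2$ we have $\beta_1^t\le1/2$. On this event, Cauchy–Schwarz over these indices gives

$$Y\ge\frac s2\cdot\frac{(n/2)^2}{4\bar Dn}=\frac{sn}{32\bar D}.$$

We next bound $Z$. If $\chi_i=1$, then $g_i\ge A/2$, so $D_{i+j}\ge\frac12\sqrt{1-\beta_2}\,A\rho^j$. Define the real number $k>0$ by $\rho^k=s^{1/4}$. The terms with $j<k$ have $1/D_{i+j}=\mathcal O(s^{1/4})$. The terms with $j\ge k$ have $1/D_{i+j}\le1/\epsilon$, and their weights $h\beta_1^j$ sum to at most $e^{-hk}=s^{h/(4\log(1/\rho))}$.

The inner sum in $Z$ is thus at most $C(s^h)^c$ when $\chi_i=1$, and so $\mathbb EZ\le2Csn\kappa_1^c$. For sufficiently small $\kappa_1$, Markov's inequality gives $Z\le sn/(32\bar D)$ with probability at least $3/4$.

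Consequently, with probability at least $1/2$, we have $x_{n+1}\ge0$ and $F'(x_{n+1})=s$. This applies to $T-\lceil2/h\rceil\ge T/2$ of the iterates, so $\mathbb ES\ge s/4$. Since $S\le s$, it follows that $\mathbb P\{S\ge s/8\}\ge1/7$. □

**Lemma B.4** (One shock). *Let $\kappa$ be as in Lemma B.2. There is $C_1>0$ with the following property. For small $s$ and $0<\delta\le1/8$, suppose*

$$\min\{\gamma,h\}s^2T>\kappa,\qquad h\le\min\{\tfrac12,1-\sqrt\rho\},\qquad C_1s^2T^{1+C_1h}\le(T/\delta)^{1/p}. \tag{B.3}$$

*Then some scalar instance has $\mathbb P\{S\ge s/2\}>\delta$.*

*Proof.* Put $W=\Lambda s^2T$ and $\ell=\gamma W/(16\bar D)$. By the first condition in (B.3), a large enough constant $\Lambda\ge64\bar D/\epsilon$ ensures $hW\ge4$ and $\ell\ge2$.

Let $k$ be the least integer with $(\beta_1/\rho)^k\ge W$. Since $\beta_1/\rho\ge\rho^{-1/2}>1$ and $W\ge4$, we have $1\le k\le C\log W$. Set

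$$M=W\beta_1^{-k},\qquad n=\lfloor1/(2h)\rfloor .$$

Then $M\rho^k\le1$ and $n\le W/8$. For small $s$, we have $W\le T$ and $k+n+1\le CW\le T/4$. Also $M\le We^{2hk}\le\Lambda s^2T^{1+Ch}$. For large enough $C_1$, the last condition in (B.3) therefore gives

$$\alpha:=(BM)^{-p}\ge16\delta/T .$$

**The instance.** Up to and including its first nonzero value, let $\xi_t$ equal $\pm M$ with probability $\alpha/2$ each, and zero otherwise. Afterwards let $\xi_t=0$. This noise is centered, with conditional $p$-th moment at most $B^{-p}$. The value $-M$ occurs at some time $u\le\lceil T/4\rceil$ with probability at least

$$\tfrac12(1-e^{-\alpha T/4})\ge\tfrac12(1-e^{-4\delta})>\delta .$$

Put $R=\ell/(2s)$ and

$$F'(x)=\begin{cases}\min\{x,\,1,\,\ell-x\},&0\le x\le\ell,\\ -\min\{x-\ell,\,s,\,R+s-x\},&\ell\le x\le R+s,\\ 0,&\text{otherwise.}\end{cases}$$

The function $F$ rises by $\ell-1$ and then falls by at most $sR=\ell/2\le\ell-1$. Thus $F(0)=\inf F$. Its derivative is $1$-Lipschitz and equals $-s$ on $[\ell+s,R]$.

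Work on the event above. The position and momentum are zero until the shock, and all later gradients lie in $[-s,1]$. Hence, for $j\ge0$,

$$hM\beta_1^j-1\le-m_{u+j}\le hM\beta_1^j+s,\qquad(1-\beta_2)M^2\rho^{2j}\le v_{u+j}\le\nu+1+M^2\rho^{2j}. \tag{B.4}$$

**The iterate does not pass $R$.** Apply (B.4) separately to $j<k$ and $j\ge k$. For every $t\le T$,

$$x_t\le\frac{\gamma sT}\epsilon+\frac\gamma{\sqrt{1-\beta_2}}\sum_{j=0}^{k-1}\Big(\frac{\beta_1}\rho\Big)^j+\frac{\gamma W}\epsilon .$$

The first term is at most $\ell/(4s)$. By minimality of $k$, the geometric sum is $\mathcal O(W)$. Thus $x_t\le\ell/(4s)+C\ell\le R$ for small $s$.

**The iterate crosses the hill.** Since $\beta_1^n\ge1/2$, (B.4) gives $-m_{u+j}\ge hW/2-1\ge hW/4$ for $0\le j\le k+n$. All these steps move right. The last $n+1\ge1/(2h)$ of them also have $D_{u+j}\le\bar D$, so

$$x_{u+k+n+1}\ge\frac{\gamma W}{8\bar D}=2\ell\ge\ell+s .$$

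From then until time $T$, induction shows that the gradient is $-s$, the momentum remains negative, and the iterate stays in $[\ell+s,R]$. Since $u+k+n+1<T/2+1$, we obtain $S\ge s/2$. □

### B.3 Uniform parameter coverage

*Proof of Theorem 2.* Fix $\kappa,\kappa_1,C_1$ from the preceding lemmas. For a small constant $s_0\in(0,1)$, put

$$z=\min\{T^b,\delta^{-q}\}\ge1,\qquad s=s_0zT^{-b}=s_0\min\{1,T^{-b}\delta^{-q}\}.$$

If $\min\{\gamma,h\}s^2T\le\kappa$, apply Lemma B.2. Otherwise $hT>\kappa/s_0^2\ge6$. If in addition $s^h\le\kappa_1$, apply Lemma B.3, noting that $1/7>\delta$.

In the remaining case $s^h>\kappa_1$, which gives

$$h\le\frac{\log(1/\kappa_1)}{\log(1/s_0)},\qquad T^{bh}\le(z/s)^h\le\frac{z^h}{\kappa_1}.$$

Since $1-2b=1/p$,

$$C_1s^2T^{1+C_1h}\le C_1\kappa_1^{-C_1/b}s_0^2\;T^{1/p}\,\delta^{-q(2+C_1h/b)} .$$

The bound on $h$ tends to zero with $s_0$, and $2q<1/p$. We can therefore fix $s_0$, independently of $T,\delta,\beta_1,\gamma$, so that in this case

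$$h\le\min\{\tfrac12,1-\sqrt\rho\},\qquad q(2+C_1h/b)\le\frac1p,\qquad C_1\kappa_1^{-C_1/b}s_0^2\le1 .$$

Then (B.3) holds, and Lemma B.4 applies.

In each case, the instance is determined before sampling and satisfies $\mathbb P\{S\ge s/16\}>\delta$. The theorem follows with $c=s_0/16$. □
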